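\documentclass{article}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\AMO}{\mathsf{AMO}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Price of Taming the Monster:\\ Tight Oracle Complexity for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regret a contextual bandit learner must suffer when it can reach its class of $N$ policies only through $M$ calls to a cost-sensitive classification oracle. With $K$ actions and $T$ i.i.d.\ rounds, the minimax regret is
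\[
\Theta\biggl(\sqrt{KT\ln N}+\Bigl(\frac{K^2T^2\ln N}{M+K}\Bigr)^{1/3}\biggr).
\]
The upper bound holds for all parameters, and the lower bound holds for large $T$ and $\max\{T,K^4\}\le N\le e^{T/K}$. In particular, regret $O(\sqrt{KT\ln N})$ is attainable with $O(\sqrt{KT/\ln N})$ calls. This removes the extra logarithmic factors from both guarantees of Agarwal et al.\ (2014) and extends their theorem to every budget of calls. Our lower bound applies to arbitrary algorithms, so in this range only the constants can be improved further.
\end{abstract}

\section{Introduction}

A contextual bandit learner sees a context, picks one of $K$ actions, and is told the reward of that action alone. Over $T$ rounds it tries to earn nearly as much as the best of $N$ policies, each a map from contexts to actions. The shortfall is its \emph{regret}. Since the rewards of the other actions stay hidden, the learner has to spend some rounds on actions that it believes to be inferior.

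Exponential weighting manages this exploration well enough to achieve regret $O(\sqrt{KT\ln N})$ \citep{Exp4,Exp4p}, but it stores a weight for every policy. The usual way to handle a large class is to assume an \emph{optimization oracle}, which finds the best policy on a fully labeled data set. Each call solves a supervised learning problem, so calls are the main computational expense. When the rounds are i.i.d., a single call already gives regret $O((KT^2\ln N)^{1/3})$: explore uniformly, then commit to the empirical best policy \citep[cf.][]{Epoch}.

\citet{Monster} obtained $\sqrt T$ regret with polynomially many calls, and \citet{Taming} made the number of calls sublinear. With $d_T=\ln(TN/\delta)$, the latter algorithm has regret $O(\sqrt{KTd_T})$ with probability $1-\delta$ and makes $O(\sqrt{KT/d_T}\,\ln T)$ calls. To our knowledge, no better worst-case bound on the calls is known at this level of regret. Two questions remain. Could a different algorithm manage with far fewer calls, say $O(\log T)$? And what can be done with a budget between $1$ and $\sqrt T$?

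We answer both. Throughout, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

\begin{theorem}\label{thm:main}
Let $K,N\ge2$ and $T,M\ge1$ be integers, and put
\[
B(d):=\sqrt{KTd}+\Bigl(\frac{K^2T^2d}{M+K}\Bigr)^{1/3}.
\]
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$, some algorithm for i.i.d.\ contextual bandits never makes more than $M$ oracle calls and has regret $O(B(\ln(N/\delta)))$ with probability at least $1-\delta$. When run with $\delta=1/2$, it has expected regret $O(B(\ln N))$.
\item[(b)] If $T\ge2^{32}$ and $\max\{T,K^4\}\le N\le e^{T/K}$, then every algorithm that accesses the policy class through at most $M$ oracle calls has expected regret $\Omega(B(\ln N))$ on some instance.
\end{enumerate}
\end{theorem}

Thus $O(\sqrt{KT/\ln N})$ calls give regret $O(\sqrt{KT\ln N})$, with no $\ln T$ in either bound. The algorithm for this case does not need to know $T$. Smaller budgets obey a cubic law: accepting $\lambda$ times the optimal regret divides the required number of calls by $\lambda^3$. The law holds until the budget falls to about $K$, at which point the calls are worth no more than a single one. For example, $T^{1/4}$ calls give regret scaling as $T^{7/12}$, where the earlier guarantees give $T^{2/3}$.

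\paragraph{Motivation and related work.}
\citet[Theorem~4]{Taming} show that a distribution over policies satisfying their variance constraints may need support of size about $\sqrt{KT/d_T}$. This limits algorithms that enforce those constraints, but it is not a lower bound on regret. In their example, a constant action is at least as good as every policy. There was also reason to hope for far fewer calls. If the mean reward lies in a given function class, then $O(\log T)$ calls to a \emph{regression} oracle suffice for near-optimal regret \citep{Falcon,QinZhang}. Our hard instances have mean rewards in a class of at most $N+1$ functions, so they separate the two kinds of oracle exponentially.

Recent work with classification oracles has strengthened the regret guarantee in other directions. \citet{Marinov} replaces $T$ by the total loss of the best policy, in both the regret and the number of calls, at the cost of logarithmic factors. This is better than Theorem~\ref{thm:main} on instances of small loss, but not in the worst case. \citet{BH} obtain near-optimal regret for adversarial losses and i.i.d.\ contexts with polynomially many calls. The limits of oracle access have been studied for adversarial online learning with full information \citep{HazanKoren,AHR}. The obstacle we find is of a different kind, since with i.i.d.\ data and full information $O(\log T)$ calls are enough.

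With unlimited access to the class, the standard i.i.d.\ lower bound is $\Omega(\sqrt{KT\ln N/\ln K})$ \citep{Predictable}. For bandits with expert advice, the bound $\Omega(\sqrt{KT\ln(N/K)})$ was proved for restricted learners by \citet{Ito} and \citet{CB}. \citet{CIM} proved it for all learners using an adaptive adversary, and conjectured that an oblivious one suffices. We need an i.i.d.\ version to cover large budgets, and prove one for $N\ge\max\{K^4,2^{10}\}$.

\paragraph{Main contributions.}
The algorithm builds directly on that of \citet{Taming}. The form of the feasibility problem, the logarithmic potential, the rescaling step, the reduction to the oracle and the induction over epochs are all theirs. We add a parameter that trades variance for calls. We also give a convergence proof and a regret analysis that lose no logarithms. The convergence proof bounds the suboptimality of the potential by the logarithm of the largest violation, a device familiar from log-optimal portfolios \citep{Cover} and ellipsoidal rounding \citep{Khachiyan}.

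The lower bound is the larger departure from earlier work. We hide which actions are safe to explore, in such a way that one call uncovers only a small share of them. To get the sharp factor $\ln N$, we combine this with the idea of planting one good expert in one of many groups. That idea and the accompanying second-moment calculation come from \citet{CHZ} and \citet{Ito}.

\section{Preliminaries}

This section fixes the setting and the model of access to the policies.

\subsection{Learning Setting}

The action set $A$ has $K\ge2$ elements, $X$ is the context space, and $\Pi\subseteq A^X$ is a nonempty class of at most $N$ policies, where $N\ge2$ is known. The pairs $(x_t,r_t)\in X\times[0,1]^A$ are independent draws from an unknown distribution $\D$. In round $t$ the learner sees $x_t$, plays $a_t$, and sees $r_t(a_t)$. We write $\E_x$ and $\Pr_x$ for expectation and probability over a fresh context.

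Let $\Rew(\pi):=\E[r(\pi(x))]$, let $\pi_\star$ maximize $\Rew$ over $\Pi$, and set
\[
\Reg(\pi):=\Rew(\pi_\star)-\Rew(\pi),\qquad
\Regret_T:=\sum_{t=1}^T\bigl(r_t(\pi_\star(x_t))-r_t(a_t)\bigr).
\]

\subsection{Inverse Propensity Scoring}

Let $H$ be a batch of $n$ rounds whose actions were drawn from a rule $p(\cdot|x)$. Define
\[
\hat r_i(a):=\frac{r_i(a_i)\ind{a=a_i}}{p(a_i|x_i)},\qquad
\wh\Rew(\pi):=\frac1n\sum_{i\in H}\hat r_i(\pi(x_i)),\qquad
\wh\Reg(\pi):=\max_{\pi'\in\Pi}\wh\Rew(\pi')-\wh\Rew(\pi).
\]
The average over the contexts of $H$ is denoted $\wh\E_x$. A subscript $m$ on $\wh\Rew$ or $\wh\Reg$ means that $H$ is epoch $m$ of our algorithm.

\subsection{Optimization Oracle}

\begin{definition}
Given a finite list of pairs $(x_i,\tilde r_i)\in X\times\R_+^A$, the oracle $\AMO$ returns a policy $\pi\in\Pi$ that maximizes $\sum_i\tilde r_i(\pi(x_i))$. Ties are broken by a fixed order on $A^X$.
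\end{definition}

\begin{definition}
An \emph{$M$-call algorithm} is a possibly randomized learner that knows $X$, $A$, $T$ and $N$, and learns about $\Pi$ only from its observations and from at most $M$ calls to $\AMO$.
\end{definition}

In the lower bound, calls may be made at any time and may involve any contexts, observed or not. The learner receives the entire table of each returned policy and has unlimited computation. Our algorithm needs much less: it only evaluates returned policies at observed contexts.

\subsection{Projections and Smoothing}

For weights $Q\in\R_+^\Pi$ and $\mu>0$, let
\[
Q(a|x):=\sum_{\pi:\,\pi(x)=a}Q(\pi),\qquad Q^\mu(a|x):=Q(a|x)+\mu .
\]
Suppose that $\|Q\|_1\le1$ and $K\mu\le1$, and let $\bar\pi\in\Pi$. The rule $\mathsf{Mix}(Q,\bar\pi,\mu)$ follows each policy $\pi$ with probability $Q(\pi)/2$, plays uniformly with probability $K\mu/2$, and follows $\bar\pi$ with the remaining probability. It gives action $a$ probability at least $Q^\mu(a|x)/2$.

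\section{Algorithm and Main Results}

Algorithm~\ref{alg:main} works in epochs. After epoch $m$ it solves the problem (OP) below, using the data of that epoch only, and the solution determines its play in epoch $m+1$. It has two integer parameters, a confidence level $d\ge\ln(2N)$ and a variance allowance $v\ge1$. The target accuracies, smoothing levels and epoch lengths are
\begin{equation}\label{eq:schedule}
\epsilon_m:=\frac{2^{-m}}{v},\qquad \mu_m:=\frac{\epsilon_m}{K},\qquad
n_0:=v^2Kd,\qquad n_m:=\frac{vKd}{\epsilon_m^2}=4^mv^3Kd\quad(m\ge1).
\end{equation}

\begin{algorithm}[h]
\caption{Contextual bandits with variance allowance $v$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $p_0(\cdot|x)$ be uniform on $A$.
\FOR{epoch $m=0,1,2,\dots$}
\STATE Play the rule $p_m$ for $n_m$ rounds, obtaining a batch $H_m$.
\STATE Let $\pi_m$ maximize $\wh\Rew_m$, and let $Q_m$ solve (OP) for $H_m$ and $\mu_m$.
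\STATE Set $p_{m+1}:=\mathsf{Mix}(Q_m,\pi_m,\mu_m)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\centerline{\textbf{Optimization Problem} (OP)}
For a batch $H$ and a level $\mu$, let $c_\pi:=vK+\wh\Reg(\pi)/\mu$. Find $Q\in\R_+^\Pi$ with
\begin{align}
C(Q)&:=\sum_{\pi\in\Pi}Q(\pi)c_\pi\le K,\label{eq:cost}\\
V_\pi(Q)&:=\wh\E_x\Bigl[\frac1{Q^\mu(\pi(x)|x)}\Bigr]\le2c_\pi\quad\text{for all }\pi\in\Pi.\label{eq:var}
\end{align}
\end{minipage}}\end{center}

Constraint~\eqref{eq:cost} keeps exploration cheap. It implies $\|Q\|_1\le1/v$ and $\sum_\pi Q(\pi)\wh\Reg(\pi)\le K\mu$. Constraint~\eqref{eq:var} limits the variance of the next epoch's estimates to about $vK$ for policies that look good. For $v=1$ this is, up to constants, the problem of \citet{Taming}. A larger $v$ lets each policy rely on uniform exploration for more of the contexts, so fewer policies have to be found. The regret grows only as $\sqrt v$.

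\begin{theorem}\label{thm:regret}
For every $T\ge1$ and $z\ge0$, with probability at least $1-3e^{-z}$, Algorithm~\ref{alg:main} satisfies
\[
\Regret_T\le\min\{T,v^2Kd\}+O\bigl((1+z/d)\sqrt{vKTd}\bigr).
\]
\end{theorem}

\subsection{Solving (OP) via Coordinate Descent}

Algorithm~\ref{alg:coord} repeatedly adds a fixed weight to the policy whose constraint is most violated.

\begin{algorithm}[h]
\caption{Greedy coordinate descent}\label{alg:coord}
\begin{algorithmic}[1]
\STATE Set $Q:=0$.
\LOOP
\STATE Find $\pi\in\Pi$ maximizing $D_\pi(Q):=V_\pi(Q)-2c_\pi$.\label{step:find}
\STATE If $D_\pi(Q)\le0$, halt and return $Q$.
\STATE Add $\mu$ to $Q(\pi)$.\label{step:add}
\STATE If $C(Q)>K$, multiply $Q$ by $K/C(Q)$.\label{step:scale}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coord}
Algorithm~\ref{alg:coord} executes Step~\ref{step:add} at most $30/(v\mu)$ times and returns a solution of (OP).
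\end{theorem}

The corresponding bound of \citet[Theorem~3]{Taming} is $4\ln(1/(K\mu))/\mu$.

\subsection{Using an Optimization Oracle}

\begin{lemma}\label{lem:calls}
In its first $T$ rounds, Algorithm~\ref{alg:main} can be implemented with at most $62\max\{K,\sqrt{KT/(v^3d)}\}$ calls to $\AMO$. It makes no calls if $T<n_0$.
\end{lemma}

\begin{proof}
One call on the pairs $(x_i,\hat r_i)$ finds $\pi_m$. Step~\ref{step:find} also takes one call, because $D_\pi(Q)$ differs by a constant from the total reward of $\pi$ under the nonnegative vectors
\[
\tilde r_i(a):=\frac1{n_m}\Bigl(\frac1{Q^\mu(a|x_i)}+\frac{2\hat r_i(a)}{\mu}\Bigr).
\]
By Theorem~\ref{thm:coord}, the end of epoch $m$ requires at most $30K2^m+2\le31K2^m$ calls. If $m$ is the last completed epoch, the total is at most $62K2^m$. Either $m=0$, or $4^mv^3Kd=n_m\le T$.
\end{proof}

For $v=1$, a call is made only if $T\ge Kd$, and then $K\le\sqrt{KT/d}$. So at every horizon $T$ the algorithm has made at most $62\sqrt{KT/d}$ calls, and Theorem~\ref{thm:regret} bounds its regret by $O((1+z/d)\sqrt{KTd})$.

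\subsection{Meeting a Budget}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $d:=\lceil\ln(3N/\delta)\rceil$. We give an $M$-call algorithm that, for every $z\ge0$, has regret $O((1+z/d)B(d))$ with probability at least $1-3e^{-z}$. Taking $z=\ln(3/\delta)$ then gives the first claim, and integrating over $z$ gives the second. We may assume $T>Kd$, since otherwise $T\le B(d)$.

Suppose $M\ge62K$. Put $M':=M/62$ and $y:=(KT/(dM'^2))^{1/3}$, and run Algorithm~\ref{alg:main} with $v:=\lceil y\rceil$. By Lemma~\ref{lem:calls} it makes at most $M$ calls. If $y\le1$, then $v=1$ and we are done. Otherwise $v\le2y$, and the claim follows from Theorem~\ref{thm:regret} because
\[
\sqrt{yKTd}=\Bigl(\frac{K^2T^2d}{M'}\Bigr)^{1/3}\qquad\text{and}\qquad y^2Kd=\frac K{M'}\Bigl(\frac{K^2T^2d}{M'}\Bigr)^{1/3}.
\]

Suppose $M<62K$. Play uniformly for $n:=\lceil(KT^2d)^{1/3}\rceil\in[Kd,T]$ rounds, call the oracle once, and follow the empirical best policy afterwards. Apply Lemma~\ref{lem:ips} of Appendix~\ref{app:dev} with $\lambda=\sqrt{d/(Kn)}\le1/K$. With probability at least $1-e^{-z}$, every reward estimate has error at most $(2+z/d)\sqrt{Kd/n}$. By the Azuma--Hoeffding inequality, with probability at least $1-2e^{-z}$ the regret is at most
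\[
n+2T(2+z/d)\sqrt{Kd/n}+\sqrt{2Tz}=O\bigl((1+z/d)B(d)\bigr).\qedhere
\]
\end{proof}

\subsection{Computational Complexity}

Following \citet{Taming}, we store the values $Q(a|x_i)$ in a table. An iteration of Algorithm~\ref{alg:coord} then takes $O(Kn_m)$ arithmetic operations and policy evaluations. Computing $p_{m+1}(\cdot|x)$ takes $O(K+M)$, since each policy in the support of $Q_m$ came from a call. The total work outside the oracle is therefore $O(KTM)$.

\subsection{Lower Bounds for All Algorithms}

The next theorem accounts for the second term of $B$.

\begin{theorem}\label{thm:lb}
Let $M\ge K\ge2$, $N\ge2^{12}M$ and $T\ge2^{28}$. Put $\ell:=\ln(N/M)$, and assume $M^2\ell\le KT$. There is a finite context space such that, for every $M$-call algorithm, some class of at most $N$ policies and some $\D$ satisfy $\Regret_T\ge0$ almost surely and
\[
\Pr\biggl[\Regret_T\ge2^{-13}\Bigl(\frac{K^2T^2\ell}{M}\Bigr)^{1/3}\biggr]\ge\frac18 .
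\]
\end{theorem}

An algorithm that exceeds its budget with probability at most $\delta$ can be cut off at $M$ calls. The theorem therefore applies to it as well, with $1/8-\delta$ in place of $1/8$.

The first term of $B$ cannot be avoided with any budget.

\begin{theorem}\label{thm:stat}
Let $K\ge2$, $N\ge\max\{K^4,2^{10}\}$ and $T\ge K\ln N$. There is a class of at most $N$ policies such that every algorithm, even one that knows the class, has $\E[\Regret_T]\ge\sqrt{(K-1)T\ln N}/128$ for some $\D$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\bar M:=\max\{M,K\}$. If $\bar M^2\ln N>KT$, then $B(\ln N)\le2\sqrt{KT\ln N}$ and Theorem~\ref{thm:stat} suffices. Otherwise $B(\ln N)\le2(K^2T^2\ln N/\bar M)^{1/3}$. In this case $\bar M\le\sqrt{KT}\le N^{5/8}$, so $N/\bar M\ge N^{3/8}\ge2^{12}$. Theorem~\ref{thm:lb} then applies with budget $\bar M$ and $\ell\ge\frac38\ln N$.
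\end{proof}

\section{Regret Analysis}

We describe the argument for Theorem~\ref{thm:regret} here and give it in full in Appendices~\ref{app:dev} and~\ref{app:regret}.

The central claim is that epoch $m$ estimates the reward of every policy $\pi$ to within $\Reg(\pi)/2+O(\epsilon_m)$. If this holds for epoch $m-1$, then \eqref{eq:var} bounds the variance in epoch $m$ by $O(vK+\Reg(\pi)/\mu_m)$, and $n_m$ rounds are enough to renew the claim. Constraint~\eqref{eq:cost} then limits the expected regret to $O(\epsilon_m)$ in each round of the following epoch.

A union bound that treated all epochs alike would leave a factor growing with $T$. We avoid it by noting that errors shrink as they pass from one epoch to the next. We can therefore give the epoch that lies $i$ steps before round $T$ a failure probability of order $e^{-z-i}$. Its error bound grows linearly in $i$, while its share of the regret falls as $2^{-i}$. This allocation appears only in the analysis, so the algorithm needs neither $T$ nor $z$.

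\section{Analysis of the Optimization Algorithm}

Let $\mathcal Q:=\{Q\in\R_+^\Pi:C(Q)\le K\}$. This set is compact, and it contains $Q$ at the start of every iteration. The output of Algorithm~\ref{alg:coord} therefore satisfies \eqref{eq:cost}, and the halting condition is \eqref{eq:var}. To count iterations, define the potential and its normalized gap by
\[
\Phi(Q):=C(Q)-\wh\E_x\Bigl[\sum_{a\in A}\ln Q^\mu(a|x)\Bigr],\qquad
g(Q):=\frac{\Phi(Q)-\min_{\mathcal Q}\Phi}{K}.
\]
The following two lemmas are proved in Appendix~\ref{app:opt}. The first says that progress is proportional to the variance of the chosen policy.

\begin{lemma}\label{lem:progress}
If $D_\pi(Q)>0$, then Step~\ref{step:add} decreases $\Phi$ by at least $\mu V_\pi(Q)/6$. Step~\ref{step:scale} does not increase $\Phi$.
\end{lemma}

The initial gap can be of order $\ln(1/(K\mu))$, so using only $V_\pi(Q)\ge2vK$ would lose a logarithm. The second lemma shows that a large gap forces an exponentially large violation.

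\begin{lemma}\label{lem:gap}
Let $Q\in\mathcal Q$, let $\pi$ maximize $D_\pi(Q)$, and suppose $D_\pi(Q)>0$. Then $V_\pi(Q)\ge vKe^{g(Q)}/5$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Let $g$ and $g'$ be the gaps before and after a complete iteration. The two lemmas give $g'\le g-v\mu e^g/30$. Hence
\[
e^{-g'}\ge e^{-g}\Bigl(1+\frac{v\mu e^g}{30}\Bigr)=e^{-g}+\frac{v\mu}{30}.
\]
Since $e^{-g}\in(0,1]$ on $\mathcal Q$, there are at most $30/(v\mu)$ complete iterations.
\end{proof}

\section{Analysis of the Lower Bound}\label{sec:lb}

We now construct the instances for Theorem~\ref{thm:lb} and reduce the theorem to three lemmas, which are proved in Appendix~\ref{app:lb}.

\subsection{The Instances}\label{sec:instances}

Let $A=\{0,1,\dots,k\}$ with $k=K-1$, and set
\[
n:=32M,\qquad L:=\lfloor N/n\rfloor,\qquad \Delta:=\Bigl(\frac{M^2\ell}{KT}\Bigr)^{1/3}\le1,\qquad
\Gamma:=\Bigl(\frac{K^2T^2\ell}{M}\Bigr)^{1/3}=\frac{\Delta KT}{M}=\frac{M\ell}{\Delta^2}.
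\]
Note that $\Gamma^2=KT\ell/\Delta\ge T$, so $\Gamma\ge2^{14}$. We also use
\[
R:=2^{-13}\Gamma,\qquad h:=2^{-11}\Gamma/M,\qquad \eta:=1/(16nT).
\]

Contexts are uniform on a large finite set $X$. A \emph{labeling} assigns to each $x\in X$ an injection $\sigma_x:[k]\to[2n]$ and signs $w_{jl}(x)\in\{\pm1\}$ for $j\in[n]$ and $l\in[L]$. We put $\sigma_x(0):=0$ and call $\sigma_x(a)$ the label of action $a$ at $x$. In a random labeling, all the injections and signs are uniform and independent.

The class $\Pi$ consists of $n$ \emph{groups} of $L$ policies. Policy $l$ of group $j$ is
\[
\pi_{jl}(x):=\begin{cases}a&\text{if }\sigma_x(a)=j\text{ and }w_{jl}(x)=1,\\0&\text{if there is no such }a.\end{cases}
\]
If several indices give the same map, we attribute that map to the first of them. The distributions $\D_0$ and $\D_{jl}$ have mean rewards
\[
f_0(x,a):=\tfrac12\ind{\sigma_x(a)\le n},\qquad
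f_{jl}(x,a):=f_0(x,a)+\tfrac\Delta2\,w_{jl}(x)\ind{\sigma_x(a)=j}.
\]
For a mean reward $f$, the rewards in round $t$ are $r_t(a)=\ind{U_t<f(x_t,a)}$, with a single uniform $U_t\in[0,1)$ shared by all actions. Under $\D_0$ every policy in $\Pi$ picks a best action at every context, and under $\D_{jl}$ the policy $\pi_{jl}$ does. So the regret of each round is $0$ or $1$.

An action with a label above $n$ is a \emph{trap}: it pays nothing, and no policy uses it. A call returns a member of one group, and so shows the learner where that group can be tested safely. To test any other group, the learner must guess an action. It then falls into about $n$ traps for each sample of that group. Detecting the planted policy takes about $\ell/\Delta^2$ samples, at a cost of order $n\ell/\Delta^2$. Missing it costs order $\Delta KT/n$. Our choice of $\Delta$ makes both costs of order $\Gamma$.

\subsection{What the Oracle Reveals}

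The oracle's choice among policies depends on the whole labeling, so an answer may leak information about groups that were not returned. We control this leak by a counting argument.

Fix a deterministic $M$-call algorithm. By postponing calls, we may assume that each call occurs after a context is seen and before the action is played. A \emph{record} $\tau$ consists of a list of fewer than $T$ pairs in $X\times\{0,1\}$ and a list of at most $M$ indices in $[n]\times[L]$. Let $S_\tau$ be the set of groups in the second list.

Given a labeling, we \emph{replay} $\tau$ by feeding the algorithm the listed contexts and rewards, and answering its calls with the listed policies in order. We do this whether or not those policies are maximizers, extending the algorithm arbitrarily to such inputs. Let $F_\tau(x)$ be the action that it then plays on the next context $x$. We set $F_\tau(x):=0$ if it would call the oracle before playing, or if its number of calls during the replay does not match the list.

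\begin{lemma}\label{lem:good}
If $|X|$ is large enough in terms of $T$, $M$ and $N$, then a random labeling has the following properties with probability at least $2/3$. For all records $\tau$, all $j\in[n]\setminus S_\tau$ and all $l\ne l'$,
\begin{align}
\Pr\nolimits_x[\sigma_x(F_\tau(x))=j]&\le\tfrac1n\Pr\nolimits_x[\sigma_x(F_\tau(x))>n]+\eta,\label{eq:good1}\\
\E_x\bigl[\ind{\sigma_x(F_\tau(x))=j}\,w_{jl}(x)w_{jl'}(x)\bigr]&\le\eta.\label{eq:good2}
\end{align}
In addition, for all $j$ and $l$,
\begin{equation}\label{eq:good3}
\Pr\nolimits_x[\pi_{jl}(x)\ne0]\ge k/(8n).
\end{equation}
\end{lemma}

\subsection{Finding the Planted Policy}

Fix a labeling with these properties. Write $P_0,P_{jl}$ for probabilities and $\E_0,\E_{jl}$ for expectations when the algorithm runs on $\D_0,\D_{jl}$. The class $\Pi$, and hence the oracle, is the same in all of these runs.

Round $t$ is a \emph{hit} on group $j$ if $\sigma_{x_t}(a_t)=j$. Group $j$ is \emph{exposed} if some call returns one of its policies, or if some round that contains a call is a hit on $j$. At most $2M$ groups are exposed in any run. Let $E_j$ be the event that group $j$ is not exposed and is hit at most $h$ times, and let $q_0:=P_0[\Regret_T\ge R]$.

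The first lemma says that an algorithm with low regret on $\D_0$ neglects most groups. The second says that it often continues to neglect a group when the planted policy lies there.

\begin{lemma}\label{lem:null}
$\frac1n\sum_jP_0[E_j]\ge\frac78-q_0$.
\end{lemma}

\begin{lemma}\label{lem:detect}
For every $j$, $\frac1L\sum_lP_{jl}[E_j]\ge P_0[E_j]-\frac14$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Under $\D_{jl}$, let $W$ count the rounds with $\pi_{jl}(x_t)\ne0$ and $\frac12\le U_t<\frac{1+\Delta}2$. Each such round has regret $1$ unless it is a hit on $j$. By \eqref{eq:good3}, $W$ is binomial with mean at least $Tk\Delta/(16n)\ge2^{-10}\Gamma\ge16$. By Chebyshev's inequality, $W\ge2^{-11}\Gamma$ with probability at least $3/4$. If $E_j$ also occurs, then $\Regret_T\ge W-h\ge2^{-12}\Gamma\ge R$. Lemmas~\ref{lem:null} and~\ref{lem:detect} now give
\[
q_0+\frac1{nL}\sum_{j,l}P_{jl}[\Regret_T\ge R]\ge\frac78-\frac14-\frac14=\frac38 .
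\]

Draw an instance by taking a random labeling, and then taking $\D_0$ with probability $1/2$ and a uniformly chosen $\D_{jl}$ otherwise. This prior does not depend on the algorithm. Under it, every deterministic $M$-call algorithm has regret at least $R$ with probability at least $\frac23\cdot\frac12\cdot\frac38=\frac18$. The same holds for a randomized algorithm, by conditioning on its random seed. Some instance in the support of the prior therefore satisfies the theorem.
\end{proof}

The proof never uses the fact that the oracle maximizes anything. It applies to any oracle whose answer is one member of $\Pi$, determined by $\Pi$ and the query.

\section{Conclusions}

We have determined, up to constants, the worst-case trade-off between regret and calls to a classification oracle for large policy classes. Any substantial further saving must use structure in the instance or an oracle that returns more than a policy.

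Some questions remain. For small classes our bounds need not match: the upper bound contains $\ln N$, while Theorem~\ref{thm:lb} contains $\ln(N/M)$ and requires $N\ge2^{12}M$. It would also be interesting to find the trade-off in the small-loss setting of \citet{Marinov}. Finally, we have not optimized the constants or tested the algorithm experimentally.

\appendix

\section{Deviation Inequalities}\label{app:dev}

\subsection{Variance Bounds}

The following lemma is a variant of a bound of \citet{Monster}. Like theirs, it is proved by replacing $Q$ with a small random sample of policies.

\begin{lemma}\label{lem:variance}
Let $1/\mu$ be a positive integer, let $z\ge0$, and let $\wh\E_x$ average over $n$ i.i.d.\ contexts. With probability at least $1-e^{-z}$, for all $\pi\in\Pi$ and all $Q\in\R_+^\Pi$ with $\|Q\|_1\le1$,
\[
\E_x\Bigl[\frac1{Q^\mu(\pi(x)|x)}\Bigr]\le4\,\wh\E_x\Bigl[\frac1{Q^\mu(\pi(x)|x)}\Bigr]+\frac{2(z+\ln(2N))}{\mu^2n}.
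\]
\end{lemma}

\begin{proof}
Let $s:=1/\mu$, and let $\bot$ be a dummy policy that never agrees with any policy. For $\pi\in\Pi$ and $\pi^1,\dots,\pi^{s-1}\in\Pi\cup\{\bot\}$, put
\[
\phi(x):=\frac1{1+|\{i:\pi^i(x)=\pi(x)\}|}\in[0,1].
\]
There are at most $(2N)^s$ such functions. Since $e^{-y}\le1-y/2$ on $[0,1]$, each satisfies $\E\exp(-n\wh\E_x\phi)\le\exp(-n\E_x\phi/2)$. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$ all of them satisfy
\begin{equation}\label{eq:sparse}
\E_x\phi\le2\wh\E_x\phi+\frac{2(z+s\ln(2N))}n .
\end{equation}

Now fix $Q$ and $\pi$. Draw the $\pi^i$ independently from $Q$, with the missing mass placed on $\bot$. For a given $x$, the count in $\phi(x)$ is binomial with parameters $s-1$ and $q:=Q(\pi(x)|x)$. The mean of $s\phi(x)$ is therefore
\[
\psi(q):=\frac{1-(1-q)^s}{q},\qquad\text{with }\psi(0):=s.
\]
From $(1-q)^s\le1/(1+sq)$ we get $\psi(q)\ge1/(q+\mu)$. Also $\psi(q)\le\min\{s,1/q\}\le2/(q+\mu)$. Multiplying \eqref{eq:sparse} by $s$ and averaging over the $\pi^i$ proves the lemma.
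\end{proof}

\subsection{Reward Estimates}

\begin{lemma}\label{lem:ips}
Suppose that $n$ rounds are played with a fixed rule $p$ satisfying $p(a|x)\ge\lambda>0$ for all $a$ and $x$. For $z\ge0$, with probability at least $1-e^{-z}$, every $\pi\in\Pi$ satisfies
\[
|\wh\Rew(\pi)-\Rew(\pi)|\le\lambda\,\E_x\Bigl[\frac1{p(\pi(x)|x)}\Bigr]+\frac{z+\ln(2N)}{\lambda n}.
\]
\end{lemma}

\begin{proof}
The variables $Z_i:=\hat r_i(\pi(x_i))-\Rew(\pi)$ are i.i.d.\ with mean zero. They satisfy $|\lambda Z_i|\le1$ and $\E Z_i^2\le\E_x[1/p(\pi(x)|x)]$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $\E e^{\pm\lambda Z_i}\le\exp(\lambda^2\E Z_i^2)$. Apply Markov's inequality to $\exp(\pm\lambda\sum_iZ_i)$, and take a union bound over both signs and all policies.
\end{proof}

\section{Regret Analysis}\label{app:regret}

\subsection{Definitions and Deviation Control}

Fix $T$ and $z$, and let $\bar m$ be the epoch that contains round $T$. Epoch $0$ contributes at most $\min\{T,v^2Kd\}$ to the regret, so we may assume $\bar m\ge1$. For $0\le m<\bar m$, define
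\[
z_m:=z+\bar m-m,\qquad \xi_m:=1+z_m/d,\qquad e_m:=258\,\epsilon_m\xi_m .
\]
Since $d\ge1$, we have $\xi_{m-1}\le2\xi_m$, and hence $e_{m-1}\le4e_m$.

Let $\lambda_0:=\mu_0$, and let $\lambda_m:=\mu_m/(128v)$ for $m\ge1$. Then $p_m\ge\lambda_m$ everywhere, because $p_0=1/K$ and $p_m\ge\mu_{m-1}/2=\mu_m$ for $m\ge1$. Conditionally on the earlier epochs, the rule $p_m$ is fixed. So we may apply Lemmas~\ref{lem:variance} and~\ref{lem:ips} to each epoch $m<\bar m$, with parameters $\mu_m$, $\lambda_m$ and $z_m$. Let $\mathcal E$ be the event that all their conclusions hold. Its complement has probability at most $2\sum_{i\ge1}e^{-z-i}\le2e^{-z}$.

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{lemma}\label{lem:induct}
On $\mathcal E$, for all $m<\bar m$ and $\pi\in\Pi$,
\begin{align}
|\wh\Rew_m(\pi)-\Rew(\pi)|&\le\tfrac12\Reg(\pi)+e_m,\label{eq:ind1}\\
|\wh\Reg_m(\pi)-\Reg(\pi)|&\le\tfrac12\Reg(\pi)+2e_m.\label{eq:ind2}
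\end{align}
\end{lemma}

\begin{proof}
If \eqref{eq:ind1} holds for all $\pi$, then every estimate is at most $\Rew(\pi_\star)+e_m$, and $\wh\Rew_m(\pi_\star)\ge\Rew(\pi_\star)-e_m$. Thus $|\max_\pi\wh\Rew_m(\pi)-\Rew(\pi_\star)|\le e_m$, and \eqref{eq:ind2} follows.

We prove \eqref{eq:ind1} by induction. For $m=0$ we have $\lambda_0K=\epsilon_0$ and $\lambda_0n_0=d/\epsilon_0$. So Lemma~\ref{lem:ips} bounds the error by $\epsilon_0+\epsilon_0\xi_0\le e_0$.

Let $m\ge1$. By \eqref{eq:schedule}, $\mu_{m-1}^2n_{m-1}\ge d/K$. Combining $p_m\ge Q_{m-1}^{\mu_{m-1}}/2$ with Lemma~\ref{lem:variance} and \eqref{eq:var} gives
\[
\E_x\Bigl[\frac1{p_m(\pi(x)|x)}\Bigr]\le16vK+\frac{16\,\wh\Reg_{m-1}(\pi)}{\mu_{m-1}}+4K\xi_{m-1}.
\]
Since $\mu_{m-1}=2\mu_m$ and $\lambda_mn_m=d/(128\epsilon_m)$, Lemma~\ref{lem:ips} yields
\begin{align*}
|\wh\Rew_m(\pi)-\Rew(\pi)|
&\le\frac{\epsilon_m}8+\frac{\wh\Reg_{m-1}(\pi)}{16}+\frac{\epsilon_m\xi_{m-1}}{32}+128\,\epsilon_m\xi_m\\
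&\le\frac{\wh\Reg_{m-1}(\pi)}{16}+\frac{e_m}2 .
\end{align*}
By \eqref{eq:ind2} for epoch $m-1$, we have $\wh\Reg_{m-1}(\pi)\le\frac32\Reg(\pi)+8e_m$. Substituting this proves \eqref{eq:ind1}.
\end{proof}

Assume that $\mathcal E$ holds. By \eqref{eq:ind2}, $\Reg(\pi)\le2\wh\Reg_m(\pi)+4e_m$ for all $\pi$ and all $m<\bar m$. Also $\wh\Reg_m(\pi_m)=0$. By the definition of $\mathsf{Mix}$ and \eqref{eq:cost}, the conditional expected regret of a round in epoch $m+1$ is therefore at most
\[
\sum_\pi Q_m(\pi)\wh\Reg_m(\pi)+4e_m+\frac{K\mu_m}2\le\frac32\epsilon_m+4e_m\le5e_m .
\]

For $1\le m\le\bar m$, let $t_m$ be the number of rounds of epoch $m$ among the first $T$. Then $t_m\le n_m$. We also have $t_m\le4^{m-\bar m+1}T$. This is trivial for $m=\bar m$, and for $m<\bar m$ it follows from $n_{\bar m-1}\le T$. Taking the geometric mean of the two bounds and using $\epsilon_{m-1}\sqrt{n_m}=2\sqrt{vKd}$, we obtain
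\[
\epsilon_{m-1}t_m\le4\cdot2^{m-\bar m}\sqrt{vKTd}.
\]
The conditional expected regrets after epoch $0$ thus sum to at most
\[
\sum_{m=1}^{\bar m}5e_{m-1}t_m\le5160\sqrt{vKTd}\,\sum_{i\ge0}2^{-i}\Bigl(1+\frac{z+i+1}d\Bigr)\le5160\Bigl(6+\frac{2z}d\Bigr)\sqrt{vKTd}.
\]
Each round's regret lies in $[-1,1]$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-z}$ the realized regret in these rounds exceeds the sum of its conditional expectations by at most $\sqrt{2Tz}\le(1+z/d)\sqrt{Td}$. A union bound with $\mathcal E$ finishes the proof. \qed

\section{Details of Optimization Analysis}\label{app:opt}

\subsection{Proof of Lemma~\ref{lem:progress}}

We have $\mu/Q^\mu(a|x)\le1$, and $\ln(1+y)\ge y\ln2$ on $[0,1]$. Also $c_\pi<V_\pi(Q)/2$. So Step~\ref{step:add} decreases $\Phi$ by
\[
\wh\E_x\ln\Bigl(1+\frac\mu{Q^\mu(\pi(x)|x)}\Bigr)-\mu c_\pi\ge\mu V_\pi(Q)\Bigl(\ln2-\frac12\Bigr)\ge\frac{\mu V_\pi(Q)}6 .
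\]
For Step~\ref{step:scale}, suppose $C(Q)>K$. For $\theta\in[K/C(Q),1]$,
\[
\frac{\partial}{\partial\theta}\Phi(\theta Q)=C(Q)-\wh\E_x\sum_a\frac{Q(a|x)}{\theta Q(a|x)+\mu}\ge C(Q)-\frac K\theta\ge0 .
\]
Hence reducing $\theta$ from $1$ to $K/C(Q)$ does not increase the potential. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $Q_\star$ minimize $\Phi$ on $\mathcal Q$, and write $D:=D_\pi(Q)>0$. We have $C(Q)-C(Q_\star)\le K$. Jensen's inequality, applied over the contexts of the batch and a uniform action, gives
\[
g(Q)\le1+\frac1K\wh\E_x\sum_a\ln\frac{Q_\star^\mu(a|x)}{Q^\mu(a|x)}
\le1+\ln\biggl(\frac1K\wh\E_x\sum_a\frac{Q_\star^\mu(a|x)}{Q^\mu(a|x)}\biggr).
\]
By the choice of $\pi$, every $\pi'$ satisfies $V_{\pi'}(Q)\le2c_{\pi'}+D$. Since $C(Q_\star)\le K$ and $\|Q_\star\|_1\le1/v$,
\[
\wh\E_x\sum_a\frac{\mu+Q_\star(a|x)}{Q^\mu(a|x)}\le K+\sum_{\pi'}Q_\star(\pi')V_{\pi'}(Q)\le3K+\frac Dv .
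\]
Finally, $V_\pi(Q)=2c_\pi+D\ge2vK+D$. Therefore
\[
e^{g(Q)-1}\le3+\frac D{vK}\le\frac{3V_\pi(Q)}{2vK},
\]
and the lemma follows from $3e/2<5$. \qed

\section{Details of the Lower Bound}\label{app:lb}

Let $\F_t$ be the $\sigma$-field generated by $(x_s,U_s)_{s\le t}$. Given the labeling and the deterministic algorithm, a run is determined by its \emph{observations} $(x_t,r_t(a_t))_{t\le T}$.

\subsection{Proof of Lemma~\ref{lem:good}}

Fix a record $\tau$, a group $j\notin S_\tau$, and $l\ne l'$. For every $x$ and every $i\in S_\tau$, condition on which action, if any, has label $i$ at $x$, and on the signs of group $i$ at $x$. This determines all the policies listed in $\tau$, and hence the function $F_\tau$.

Under this conditioning, the data at different contexts remain independent. The law of $\sigma_x$ is invariant under permutations of the labels in $[2n]\setminus S_\tau$. The signs of group $j$ are still uniform, independent of each other, and independent of $\sigma_x$. In particular, the action $F_\tau(x)$ is as likely to have label $j$ as to have any given one of the $n$ trap labels. So both
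\[
\ind{\sigma_x(F_\tau(x))=j}-\tfrac1n\ind{\sigma_x(F_\tau(x))>n}
\qquad\text{and}\qquad
\ind{\sigma_x(F_\tau(x))=j}\,w_{jl}(x)w_{jl'}(x)
\]
have conditional mean zero and lie in $[-1,1]$. By Hoeffding's inequality for the average over $x\in X$, each of \eqref{eq:good1} and \eqref{eq:good2} fails with probability at most $\exp(-|X|\eta^2/2)$.

The same bound holds for each instance of \eqref{eq:good3}. Indeed, the events $\{\pi_{jl}(x)\ne0\}$ are independent across $x$ with probability $k/(4n)$, and $\eta\le k/(8n)$.

There are at most $(2|X|+1)^T(N+1)^M$ records. The total failure probability is therefore at most
\[
3N^2(2|X|+1)^T(N+1)^M\exp(-|X|\eta^2/2).
\]
This bound does not depend on the algorithm, and it is below $1/3$ for some $|X|$ polynomial in $T$, $M$ and $\ln N$. \qed

\subsection{Proof of Lemma~\ref{lem:null}}

Let $\tau_t$ be the record of the actual run before round $t$. It is $\F_{t-1}$-measurable. If round $t$ contains no call, then $a_t=F_{\tau_t}(x_t)$. If it contains a call, then $F_{\tau_t}(x_t)=0$. Define
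\[
b_t^j:=\ind{j\notin S_{\tau_t}\text{ and }\sigma_{x_t}(F_{\tau_t}(x_t))=j}.
\]
A round with $b_t^j=1$ is a hit on $j$. Conversely, if $j$ is not exposed, then every hit on $j$ has $b_t^j=1$.

Let $\rho_t\in\{0,1\}$ be the regret of round $t$. Under $\D_0$, playing a trap has expected regret $1/2$. So \eqref{eq:good1} gives
\[
\E_0[b_t^j\mid\F_{t-1}]\le\frac2n\,\E_0[\rho_t\mid\F_{t-1}]+\eta .
\]
Let $J_t:=\ind{\sum_{s<t}\rho_s<R}$. This is $\F_{t-1}$-measurable, and $\sum_tJ_t\rho_t\le R+1$. Since $R\ge2$,
\[
\E_0\sum_tJ_tb_t^j\le\frac{2(R+1)}n+\eta T\le\frac{4R}n=\frac h{32}.
\]
If $\Regret_T<R$, then $J_t=1$ for all $t$. Markov's inequality therefore gives
\[
1-P_0[E_j]\le q_0+\frac1{32}+P_0[j\text{ is exposed}].
\]
The average of the last term over $j$ is at most $2M/n=1/16$. \qed

\subsection{Likelihood Ratios}

The next lemma holds for any labeling, any $\Delta\in(0,1]$, any $h>0$ and any deterministic algorithm. Fix a group $j$. Let $I_t\in\{0,1\}$ be determined by $x_t$ and the earlier observations. Assume that $I_t=1$ only if round $t$ is a hit on $j$, and that $\sum_tI_t\le h$ always. With $y_t:=2r_t(a_t)-1$, define
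\[
\Lambda_{l,t}:=\prod_{s\le t}\bigl(1+\Delta I_s\,w_{jl}(x_s)\,y_s\bigr),\qquad
\bar\Lambda_t:=\frac1L\sum_l\Lambda_{l,t}.
\]
Call a sequence of observations \emph{complete} if $I_s=1$ in each of its rounds that is a hit on $j$.

\begin{lemma}\label{lem:lr}
\begin{enumerate}
\item[(i)] Under $P_0$, $\Lambda_{l,t}$ is a nonnegative martingale with mean $1$, and $\E_0\Lambda_{l,t}^2\le e^{\Delta^2h}$.
\item[(ii)] The $P_{jl}$-probability of a complete sequence of length $t$ is $\Lambda_{l,t}$ times its $P_0$-probability.
\item[(iii)] If $E$ is a set of complete sequences of length $T$, then $\frac1L\sum_lP_{jl}[E]\ge P_0[E]-\sqrt{\var_0(\bar\Lambda_T)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $P_0$, given $\F_{t-1}$ and $x_t$ with $I_t=1$, the sign $y_t$ is uniform. So both $\Lambda_{l,t}$ and $\Lambda_{l,t}^2(1+\Delta^2)^{-\sum_{s\le t}I_s}$ are martingales with mean $1$. This gives (i).

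The conditional laws of the observed reward under $P_0$ and $P_{jl}$ differ only at hits on $j$. At such a hit, they give the observed value probabilities $1/2$ and $(1+\Delta w_{jl}(x_s)y_s)/2$ respectively. This gives (ii).

By (ii), $\frac1L\sum_lP_{jl}[E]=\E_0[\bar\Lambda_T\mathbf 1_E]\ge P_0[E]-\E_0|\bar\Lambda_T-1|$. Part (iii) follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:detect}}

Apply Lemma~\ref{lem:lr} with $I_t:=b_t^j\,\ind{\sum_{s<t}b_s^j\le h-1}$. Every sequence in $E_j$ is complete, so it suffices to show that $\var_0(\bar\Lambda_T)\le1/16$.

For $l\ne l'$, \eqref{eq:good2} gives
\begin{align*}
\E_0[\Lambda_{l,t}\Lambda_{l',t}\mid\F_{t-1}]
&=\Lambda_{l,t-1}\Lambda_{l',t-1}\bigl(1+\Delta^2\,\E_0[I_t\,w_{jl}(x_t)w_{jl'}(x_t)\mid\F_{t-1}]\bigr)\\
&\le(1+\eta)\,\Lambda_{l,t-1}\Lambda_{l',t-1}.
\end{align*}
Since $n\ge64$, it follows that $\E_0[\Lambda_{l,T}\Lambda_{l',T}]\le e^{\eta T}\le1+1/512$.

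For the diagonal terms, note that $\Delta^2h=2^{-11}\ell\le\ell/12$. Since $e^\ell\ge2^{12}$, we also have $L\ge e^\ell/64\ge e^{\ell/2}$. Therefore
\[
\var_0(\bar\Lambda_T)\le\frac{e^{\Delta^2h}}L+\frac1{512}\le e^{-5\ell/12}+\frac1{512}\le\frac1{32}+\frac1{512}<\frac1{16},
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:stat}}

We use the policies and distributions of Section~\ref{sec:instances} with new parameters and a fixed labeling that has no traps. The result is an i.i.d.\ variant of the instance of \citet{Ito}. Let
\[
n:=k=K-1,\qquad L:=\lfloor N/k\rfloor,\qquad \Delta^2:=\frac{k\ln N}{64T}\le1,\qquad h:=\frac{8T}k .
\]
Since $N\ge K^4$, we have $L\ge N/K\ge N^{3/4}$. Take $X:=\{\pm1\}^{[k]\times[L]}$, $w_{jl}(x):=x_{jl}$ and $\sigma_x(a):=a$. Then
\begin{equation}\label{eq:statreg}
\E_{jl}[\Regret_T]=\frac\Delta2\Bigl(\frac T2-\E_{jl}\sum_t\ind{a_t=j}\,w_{jl}(x_t)\Bigr).
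\end{equation}
It suffices to bound the average of this over $(j,l)$ from below for every deterministic algorithm.

Fix $j$. Let $I_t$ indicate that round $t$ is among the first $\lfloor h\rfloor$ plays of action $j$. Let $E_j$ now be the event that action $j$ is played at most $h$ times, so that every sequence in $E_j$ is complete. Then
\begin{equation}\label{eq:split}
\sum_t\ind{a_t=j}\,w_{jl}(x_t)\le\sum_tI_t\,w_{jl}(x_t)+T\,\mathbf 1_{E_j^c}.
\end{equation}

The learner now sees the signs before acting, so $I_t$ may be correlated with them. This does not help it, because the quantity
\[
Y_t:=\frac1L\sum_l\Lambda_{l,t-1}\,w_{jl}(x_t)
\]
is small whether or not the round is selected. The signs at $x_t$ are independent of each other and of the past, so Lemma~\ref{lem:lr}(i) gives
\[
\E_0Y_t^2=\frac1{L^2}\sum_l\E_0\Lambda_{l,t-1}^2\le\frac{e^{\Delta^2h}}L=\frac{N^{1/8}}L\le N^{-5/8}.
\]

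We use this to bound both terms of \eqref{eq:split}. If $I_t=1$, then the first $t-1$ observations form a complete sequence. By Lemma~\ref{lem:lr}(ii) and $N\ge2^{10}$,
\[
\frac1L\sum_l\E_{jl}[I_t\,w_{jl}(x_t)]=\E_0[I_tY_t]\le N^{-5/16}\le\frac18 .
\]
Next, the martingale $\bar\Lambda_t$ has increments $\Delta I_ty_tY_t$. Since $k\le N^{1/4}$,
\[
\var_0(\bar\Lambda_T)\le\Delta^2TN^{-5/8}\le\frac{N^{-3/8}\ln N}{64}\le\frac1{64}.
\]
Lemma~\ref{lem:lr}(iii) then gives $\frac1L\sum_lP_{jl}[E_j^c]\le P_0[E_j^c]+\frac18$. At most $T/h=k/8$ actions are played more than $h$ times, so the average of $P_0[E_j^c]$ over $j$ is at most $1/8$.

Altogether, the expectation of \eqref{eq:split} under $P_{jl}$, averaged over $(j,l)$, is at most $3T/8$. By \eqref{eq:statreg}, the average expected regret is at least $\Delta T/16=\sqrt{kT\ln N}/128$. \qed

\end{document}
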